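# Recovering All Signals on a Fixed Support from a Nearly Optimal Number of Isotropic Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $m\times n$ matrix with independent isotropic rows and $|a_{ij}|^2\le\rho$, and let $T_0$ be a fixed set of $s$ coordinates. Inoue showed through the weak RIP that order $\rho s^2\log n$ rows suffice for stable $l_1$ recovery of all signals concentrated on $T_0$. We prove that
$$m\ge C\rho s\big(\log 2n+L\sqrt{\log L}+\beta\big),\qquad L=\log(16\rho s),$$
rows suffice, with probability $1-e^{-\beta}$, for all these signals simultaneously. For $s\ge2$, some ensembles in this class need order $\rho s(\log n+\beta)$ rows. The count is therefore optimal when $L\sqrt{\log L}\le\log n$, and optimal up to a factor $O(\sqrt{\log\log n})$ when $\rho\le n$.

*Keywords: Compressed sensing, Fixed support, Isotropy property, Null space property, Weak restricted isometry property.*

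## 1 Introduction

Compressed sensing (CS) seeks a vector $x\in\mathbb R^n$ from measurements
$$y=Ax+z,\qquad \|z\|_2\le\varepsilon,\tag{1.1}$$
where $A$ has $m$ rows. The standard estimate is a solution $x^\star$ of
$$\min_{\tilde x}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon.\tag{1.2}$$

**Definition 1.1.** A matrix $A$ has the *restricted isometry property* (RIP) of order $s$ with constant $\delta<1$ if
$$(1-\delta)\|h\|_2^2\le\|Ah\|_2^2\le(1+\delta)\|h\|_2^2\tag{1.3}$$
whenever $h$ has at most $s$ nonzero entries. It has the *weak RIP* of order $r$ with respect to a set $T_0$ if (1.3) holds whenever $h$ has at most $r$ nonzero entries outside $T_0$.

The weak RIP is due to E.J. Candès and Y. Plan [2]. H. Inoue [1] derived error bounds for (1.2) from it and applied them to matrices with independent isotropic rows and $|a_{ij}|^2\le\rho$. (In [1], $\rho$ is introduced as a bound on the entries but is used as a bound on their squares.) For $r<s=|T_0|$, Theorem 3.2 of [1] gives
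$$\|x^\star-x\|_2\le C_0\|x-x_{T_0}\|_1+C_1\varepsilon/\sqrt m,\tag{1.4}$$
with $C_0$ and $C_1$ of order at least $1/\sqrt r$ and $\sqrt{s/r}$. Its hypothesis forces $m\ge20\rho s^2\log n$. The good event depends only on $A$ and $T_0$, so (1.4) holds for all $x$ at once.

Two lines of work use fewer rows. The first fixes the signal before the matrix is drawn. Then order $\rho s\log n$ rows suffice, by E.J. Candès, J. Romberg and T. Tao [3] for Fourier matrices and by [2] in general. These results do not cover all signals on $T_0$. A single signal can fail with probability $e^{-O(m/\rho s)}$, so a union bound over the $2^s$ sign patterns again requires order $\rho s^2$ rows.

The second line proves the RIP, which covers all supports. Following M. Rudelson and R. Vershynin [4] and I. Haviv and O. Regev [5], S. Brugiapaglia et al. [6] obtained order $\rho s\log^2(2\rho s)\log n$. Recently W. Burstein, A. Iosevich and B. Krause [7] reached $s\log(2s)\log(2en/s)$ for subsampled unitary matrices with entries of equal modulus. J. Błasiok et al. [8] showed that Walsh matrices need this many rows in a wide range of $s$, so the RIP cannot give a better general answer. Z. Chen et al. [9] recover all signals on a *random* support when a fixed fraction of the rows is sampled.

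In this paper we keep the setting of [1], with an arbitrary fixed $T_0$ and all signals, and nearly attain the count known for one signal. For bounded $\rho$ and $s=n^\alpha$ with $0<\alpha<1$ fixed, the counts are as follows.

| Result | Rows for all signals on $T_0$ |
|---|---|
| Weak RIP [1] | $s^2\log n$ |
| RIP [6] | $s\log^3n$ |
| RIP, entries of equal modulus [7] | $s\log^2n$ |
| Theorem 3.2 | $s\log n\sqrt{\log\log n}$ |
| Lower bound, Theorem 3.3 | $s\log n$ |

## 2 A Null Space Condition on $T_0$ and CS

Throughout, $T_0\subset\{1,\dots,n\}$ has $s\ge1$ elements, logarithms are natural, and $C,c>0$ are absolute constants that may change from line to line. In place of the weak RIP we use two inequalities, required for all $h\in\mathbb R^n$:
$$\|h_{T_0}\|_2\le\tau\|Ah\|_2+\frac{\|h\|_1}{4\sqrt s},\tag{2.1}$$
$$\|h\|_2\le\tau\|Ah\|_2+\frac{\tau\|h\|_1}{\sqrt r}.\tag{2.2}$$
Here $\tau,r>0$ are real numbers. The first inequality is a robust null space property relative to $T_0$. The following deduction is standard; see [10, Chapter 4].

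**Theorem 2.1.** Suppose that (2.1) holds, and put $\sigma=\|x-x_{T_0}\|_1$. Every solution of (1.2) satisfies
$$\|x^\star-x\|_1\le4\sigma+8\tau\sqrt s\,\varepsilon,\qquad \|(x^\star-x)_{T_0}\|_2\le\frac{\sigma}{\sqrt s}+4\tau\varepsilon.$$
If (2.2) also holds, then
$$\|x^\star-x\|_2\le\frac{4\tau}{\sqrt r}\,\sigma+\Big(2\tau+8\tau^2\sqrt{s/r}\Big)\varepsilon.$$

**Proof.** Let $h=x^\star-x$. Feasibility gives $\|Ah\|_2\le2\varepsilon$, and minimality gives $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1+2\sigma$. By (2.1),
$$\|h\|_1\le2\sqrt s\|h_{T_0}\|_2+2\sigma\le4\tau\sqrt s\,\varepsilon+\tfrac12\|h\|_1+2\sigma.$$
This is the first bound. Substituting it into (2.1) and (2.2) gives the others. ∎

## 3 The Null Space Condition and CS with Probability

Assume that the rows $a_1,\dots,a_m$ of $A$ are independent and satisfy
$$E(a_ia_i^T)=I,\qquad |a_{ij}|^2\le\rho.\tag{3.1}$$
Necessarily $\rho\ge1$. Put $\tilde A=A/\sqrt m$ and $L=\log(16\rho s)$.

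**Theorem 3.1.** There are absolute constants $C_*,\tau\ge1$ with the following property. Assume (3.1), fix $T_0$ and $\beta\ge1$, and let
$$m\ge C_*\rho s\big(\log2n+L\sqrt{\log L}+\beta\big).\tag{3.2}$$
Then, with probability at least $1-e^{-\beta}$, the matrix $\tilde A$ satisfies (2.1) and (2.2) with
$$r=\min\Big\{s,\ \frac m{\rho L\log2n}\Big\}\ge\frac sL .$$

**Theorem 3.2.** Under the same assumptions, with probability at least $1-e^{-\beta}$, the following bounds hold simultaneously for all $x$, $\varepsilon$ and $z$ in (1.1) and all solutions of (1.2):
$$\frac{\|x^\star-x\|_1}{\sqrt s}+\|(x^\star-x)_{T_0}\|_2\le C\Big(\frac{\|x-x_{T_0}\|_1}{\sqrt s}+\frac\varepsilon{\sqrt m}\Big),$$
$$\|x^\star-x\|_2\le\frac C{\sqrt r}\|x-x_{T_0}\|_1+C\sqrt{\frac sr}\,\frac{\varepsilon}{\sqrt m}.$$
In particular, every $x$ supported in $T_0$ is recovered exactly when $\varepsilon=0$.

**Theorem 3.3.** Let $2\le s\le n$, $\rho\ge1$ and $\beta\ge1$. There is a row distribution satisfying (3.1) for which exact recovery by (1.2) of all $x$ supported in $T_0$, with probability at least $1-e^{-\beta}$, requires $m\ge c\rho s(\log n+\beta)$.

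The proof of Theorem 3.1 rests on three lemmas. It treats amplitude levels separately, as in [5]. Paying for all levels from one entropy potential is the idea of [7]. Lemma 3.1 is a form of mirror descent [11], and a potential close to its shifted entropy appears in [12]. Lemma 3.2 uses the PAC-Bayesian method with a second sample [13]. Lemma 3.3 starts from the classical perceptron argument and Maurey's random sparsification.

The new step is to approximate $h$ so that the set of errors is small in every measure $\langle a,b\rangle^2d\mu(a)$, where $\mu$ is the law of the rows and $b$ runs through a net of vectors supported in $T_0$. On such a set, vectors supported in $T_0$ have much shorter descriptions than on the whole space.

**Notation.** Let $\Omega=[-\sqrt\rho,\sqrt\rho]^n$, let $\mu$ be the average of the laws of the rows, and write $f_h(a)=\langle a,h\rangle$. Then $\int f_h^2\,d\mu=\|h\|_2^2$. Put
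$$\mathcal H=\{h:\|h\|_1\le4\sqrt s\},\qquad t_k=2^{-k}\cdot4\sqrt{\rho s},\qquad \xi=10^{-6},$$
and fix $K$ with $t_K^2\le\xi$. For $h\in\mathcal H$ we have $|f_h|\le t_0$, and we write $W_k=\{|f_h|>t_k\}$. For a sequence $S=(S_k)$ of subsets of $\Omega$, define
$$\mathcal E(S)=\sum_{k=1}^Kt_k^2\,\mu(S_k).$$
Set operations on sequences act termwise. We repeatedly use
$$\sum_kt_k^2\,\mathbf 1\{|w|>\theta t_k\}\le\frac{4w^2}{3\theta^2}\qquad(w\in\mathbb R,\ \theta>0).\tag{3.3}$$

**Definition 3.1.** A *scheme* is a random procedure with stages $1,\dots,K$. Each stage is an almost surely finite sequence of choices, whose laws may depend on earlier choices. A *steering* runs the same procedure with different conditional laws.

A choice has *price* $w\ge0$ if the density of its steered conditional law with respect to the original one is at most $e^w$ at the chosen value. If $c_k$ is the expected total price in stage $k$, the *cost* of the steering is $\Gamma=\sum_kt_k^2c_k$.

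Thus selecting a value of original probability $p$, or conditioning on an event of probability $p$, has price $\log(1/p)$. Let $I_k$ be the relative entropy of the steered law of the first $k$ stages with respect to the original law. The chain rule gives $I_k\le c_1+\dots+c_k$, so
$$\sum_kt_k^2I_k\le\tfrac43\Gamma.\tag{3.4}$$
Our steerings depend on $h$, but our schemes do not.

**Lemma 3.1.** Let $0<\ell\le1/2$. Suppose that at each moment a list of at most $M$ probability measures on $\Omega$ is given. The list may depend on the stage and on earlier choices, including those of another scheme run alongside.

In each case below, there is a scheme that maintains a function $g$ on $\Omega$ and has, for every $h\in\mathcal H$, a steering with the following property. The function $g_k$ held at the end of stage $k$ satisfies
$$\nu(B_k)\le\ell,\qquad B_k=\{|f_h-g_k|>t_k/4\},\tag{3.5}$$
for every $\nu$ then on the list.

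(i) If $M=1$, the cost is at most $C\rho s\log(2n)\log(2/\ell)$.

(ii) If every listed measure has density at most $\rho s$ with respect to $\mu$, the cost is at most
$$C\rho s\Big[\log(2n)\log\frac2\ell+\log\frac{4M}\ell\,\log\frac{2+\|h\|_2^2}\ell\Big].$$

**Proof.** Put $\phi(a)=(a,-a)/\sqrt\rho\in[-1,1]^{2n}$. Let $q$ be the probability vector obtained from $(h_+,h_-)/(4\sqrt s)$ by adding the same nonnegative number to every coordinate. Then
$$f_h=t_0\langle\phi,q\rangle,\qquad s\|q\|_2^2\le1+\|h\|_2^2 .$$
Take $\alpha=0$ in case (i) and $\alpha=\ell/s$ in case (ii). Put $J=\lceil\log(2M)/\log(2/\ell)\rceil$. For probability vectors define
$$D_\alpha(p',p)=\sum_j(p'_j+\alpha)\log\frac{p'_j+\alpha}{p_j+\alpha},\qquad D=\frac1JD_0+D_\alpha .$$
These are Bregman divergences of convex functions, so they are nonnegative.

*The scheme.* It maintains a probability vector $p$, initially the uniform vector $p^0$, and sets $g=t_0\langle\phi,p\rangle$. In stage $k$ let $\gamma=2^{-k}/4$ and $\eta=\gamma/5$. A fair coin decides whether to end the stage or take a step; an empty list also ends the stage.

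A step chooses $\nu$ uniformly from the list and draws $J$ independent pairs $(a,\epsilon)$, with $a\sim\nu$ and $\epsilon$ a fair sign. Let $w$ be the average of the $J$ vectors $\epsilon\phi(a)$. The step replaces $p$ by the probability vector $p'$ maximizing $\eta\langle w,p'\rangle-D(p',p)$. The term $D_0$ keeps all coordinates of $p'$ positive.

*The steering.* Let $B=\{|\langle\phi,q-p\rangle|>\gamma\}$. End the stage if $\nu(B)\le\ell$ for all listed $\nu$; this is (3.5). Otherwise select a measure with $\nu(B)>\ell$, draw the points from $\nu(\cdot\mid B)$, and take $\epsilon=\operatorname{sgn}\langle\phi(a),q-p\rangle$. The price of a step is at most
$$\log(2M)+J\log(2/\ell)\le2J\log(2/\ell).$$

*Progress in one step.* Condition on the past and put $b=Ew$. Then $\|b\|_\infty\le1$ and $\langle b,q-p\rangle\ge\gamma$. In case (ii), $b=\int\phi\psi\,d\mu$ for a function $\psi$ with $\int|\psi|\,d\mu=1$ and $|\psi|\le\rho s/\ell$. Bessel's inequality gives
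$$\|b\|_2^2\le\frac2\rho\int\psi^2d\mu\le\frac{2s}\ell.$$
So $\alpha\|b\|_2^2\le2$ in both cases.

The optimality condition for $p'$ and the three-point identity for Bregman divergences give
$$D(q,p)-D(q,p')=\eta\langle w,q-p\rangle-\big[\eta\langle w,p'-p\rangle-D(p',p)\big].\tag{3.6}$$
We split the bracket into two parts. By the Gibbs variational principle,
$$\eta\langle w-b,p'-p\rangle-\tfrac1JD_0(p',p)\le\tfrac1J\log\sum_jp_je^{J\eta(w_j-b_j)}-\eta\langle w-b,p\rangle .$$
The right side has expectation at most $\eta^2/2$, by Jensen's inequality and Hoeffding's lemma. Taylor's formula gives
$$D_\alpha(p',p)\ge\sum_j\frac{(p'_j-p_j)^2}{2(p_j+p'_j+\alpha)},$$
and hence
$$\eta\langle b,p'-p\rangle-D_\alpha(p',p)\le\frac{\eta^2}2\sum_jb_j^2(p_j+p'_j+\alpha)\le2\eta^2 .$$
The conditional expectation of (3.6) is therefore at least $\eta\gamma-\frac52\eta^2=\gamma^2/10$.

*Total cost.* Let $N_k$ be the number of steps in stage $k$. Since $D\ge0$, summing the expected decrements gives
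$$\sum_kt_k^2\,EN_k\le160\,t_0^2\,D(q,p^0).$$
In particular, every stage ends almost surely. As $D_0(q,p^0)\le\log2n$, the cost, including the final coin of each stage, is at most
$$C\rho s\big[\log(2n)\log(2/\ell)+J\log(2/\ell)\,D_\alpha(q,p^0)\big].$$
In case (i) we have $J=1$ and $\alpha=0$, which proves the claim. In case (ii), use $J\log(2/\ell)\le\log(4M/\ell)$ and, by concavity of the logarithm,
$$D_\alpha(q,p^0)\le\sum_j(q_j+\alpha)\log\Big(1+\frac{q_j}\alpha\Big)\le1+\log\Big(1+\frac{\|q\|_2^2}\alpha\Big)\le C\log\frac{2+\|h\|_2^2}\ell.\qquad∎$$

The next lemma shows that the measurements detect the energy of $f_h$ on sets that can be produced at low cost.

**Lemma 3.2.** Fix $0<\ell\le1/2$, $\beta\ge1$, and a scheme, not depending on $A$, that outputs a set $S_k$ in stage $k$. With probability at least $1-e^{-\beta}$ over $A$, every $h\in\mathcal H$ and every steering of cost $\Gamma$ satisfy
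$$E\,\mathcal E(S\cap W)\le43\|\tilde Ah\|_2^2+6\ell\,E\,\mathcal E(S)+\frac Cm\Big[\Gamma+\rho s\Big(\log(2n)\log\frac2\ell+\beta\Big)\Big].\tag{3.7}$$
Here $E$ refers to the steered run.

**Proof.** Let $(a_i')$ be an independent copy of the rows. Write $\hat\mu$ and $\hat\mu'$ for the two empirical measures and $\bar\mu$ for their average.

Extend each stage of the scheme by the corresponding stage of Lemma 3.1(i), with the list $\{\bar\mu(\cdot\mid S_k)\}$. The list is empty if $\bar\mu(S_k)=0$. The original choices ignore the added ones. Define
$$G_k=S_k\cap\{|g_k|>t_k/2\},\qquad\Delta_k=\hat\mu'(G_k)-2\hat\mu(G_k),\qquad\Delta_k'=\hat\mu(S_k)-2\hat\mu'(S_k).$$

The extended scheme sees the samples only through $\bar\mu$. Exchange $a_i$ and $a_i'$ independently with probability $1/2$. This changes neither $\bar\mu$ nor the joint law of the samples. For a fixed set, the contribution of one pair to $m\Delta_k$ or $m\Delta'_k$ is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, both $e^{m\Delta_k/4}$ and $e^{m\Delta_k'/4}$ have mean at most $1$ in the unsteered run.

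By Markov's inequality, with probability at least $1-e^{-\beta}$ their conditional means given $A$ are at most $e^{\beta+k+1}$ for all $k$. Fix such an $A$, then $h$ and a steering. Extend the steering by that of Lemma 3.1(i), leaving the law of the second sample unchanged. The Gibbs variational principle gives
$$E\Delta_k,\ E\Delta_k'\le\frac4m(I_k+\beta+k+1),\tag{3.8}$$
where $E$ and $I_k$ now refer to the extended steering and include an average over the second sample.

With $B_k$ as in (3.5),
$$S_k\cap W_k\subset G_k\cup(S_k\cap B_k),\qquad G_k\subset\{|f_h|>t_k/4\}\cup(S_k\cap B_k).$$
Also $\bar\mu(S_k\cap B_k)\le\ell\bar\mu(S_k)$. Consequently
$$\begin{aligned}\hat\mu'(S_k\cap W_k)&\le\Delta_k+2\hat\mu(|f_h|>t_k/4)+2\ell(\hat\mu+\hat\mu')(S_k)\\&=\Delta_k+2\ell\Delta_k'+2\hat\mu(|f_h|>t_k/4)+6\ell\hat\mu'(S_k).\end{aligned}$$
The sets $S_k$ and $W_k$ are independent of the second sample, so in expectation $\hat\mu'$ may be replaced by $\mu$ on them. Multiply by $t_k^2$ and sum. Then (3.3), (3.4), (3.8) and Lemma 3.1(i) give (3.7). ∎

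The last lemma is the main estimate. The second entry of its minimum grows only like a power of $\log\lambda$.

**Lemma 3.3.** Fix $\beta\ge1$ and $\lambda=2^i$, where $i\ge0$ is an integer. With probability at least $1-2e^{-\beta}$, every $h\in\mathcal H$ and every unit vector $u$ supported in $T_0$ satisfy
$$\int\min(|f_h|,\lambda|f_u|)^2d\mu\le\frac1{50}+C\|\tilde Ah\|_2^2+\frac{C\rho s}m\big[\beta+(i+1)\log2n+\Lambda_i(h)\big],\tag{3.9}$$
where
$$\Lambda_i(h)=\min\Big\{4^iL,\ (L+i)\big(i+\log(2+\|h\|_2^2)\big)\Big\}.$$

**Proof.** Put $v=\lambda u$ and $\ell=\xi\lambda^{-4}$.

*Step 1: a net.* We use the $\epsilon$-net theorem for half-spaces [14, 15]. For a probability measure on $\mathbb R^s$ and $0<\zeta<1$, it gives at most $C(s/\zeta)\log(2/\zeta)$ points of the support that meet every open half-space of measure greater than $\zeta$.

Apply it to the law of $a_{T_0}$ under $\mu$, with $\zeta=\xi/(2t_0^2)$. Add the negatives of the points and discard $0$. We obtain a set $\mathcal N$ of vectors supported in $T_0$, with $\|b\|_2^2\le\rho s$ for $b\in\mathcal N$ and $\log|\mathcal N|\le CL$. For $w$ supported in $T_0$ and $t>0$,
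$$\max_{b\in\mathcal N}\langle b,w\rangle\le t\quad\Longrightarrow\quad\mu(|f_w|>t)\le\xi/t_0^2.\tag{3.10}$$

*Step 2: approximation of $v$.* Start from $\bar v=0$. In stage $k$, as long as some $b\in\mathcal N$ has $\langle b,v-\bar v\rangle>t_k/4$, add the increment $e=t_kb/(4\rho s)$ to $\bar v$. This increment satisfies $\|e\|_2^2\le4^{-k}$ and lowers $\|v-\bar v\|_2^2$ by at least $4^{-k}$. The numbers $n_k$ of increments therefore obey
$$\sum_kn_k4^{-k}\le\lambda^2.\tag{3.11}$$
Let $v_k$ be the value of $\bar v$ after stage $k$, and put $Z_k=\{|f_{v-v_k}|>t_k\}$. By (3.10), $\mathcal E(Z)\le\xi$.

*Step 3: sparsification.* Fix $\delta\in\{1,\lambda^{-2}\}$ and put $\pi_d=\min(1,\delta2^d)$. In stage $k$, keep each increment from stage $k-d$, for $0\le d<k$, independently with probability $\pi_d$. Let $\tilde v_k$ be the sum of the kept increments, each divided by its probability. Then $E\tilde v_k=v_k$, and (3.11) gives
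$$\sum_kE\|\tilde v_k-v_k\|_2^2\le\sum_e\|e\|_2^2\sum_{d\ge0}(\pi_d^{-1}-1)\le\frac{2\lambda^2}\delta\le2\lambda^4.\tag{3.12}$$
If $\delta=1$, then $\tilde v_k=v_k$.

This construction is a steering of a scheme that does not depend on $u$. In stage $k$ that scheme draws pairs $(b,d)$ until a fair coin stops it, with $b$ uniform in $\mathcal N$ and $d\ge0$ of probability $2^{-d-1}$. It outputs $\sum2^dt_kb/(4\rho s\pi_d)$. A pair has price at most $C(L+d)$, so the cost is at most
$$C\rho s+C\sum_jn_jt_j^2\sum_{d\ge0}4^{-d}\delta2^d(L+d)\le C\rho s\,\delta\lambda^2L.\tag{3.13}$$

Put $X_k=\{|f_{\tilde v_k}|>2t_k\}$. This set is contained in
$$Z_k\cup\{|f_{\tilde v_k-v_k}|>t_k/2\}\cup\{|f_v|>t_k/2\}.$$
Chebyshev's inequality, (3.12) and (3.3) give
$$E\,\mathcal E(X)\le\xi+8\lambda^4+6\lambda^2\le15\lambda^4.\tag{3.14}$$

*Step 4: approximation of $h$.* If $\delta=1$, put $Y_k=\emptyset$ and skip this step. Otherwise run Lemma 3.1(ii), independently of Step 3, with the following list:

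- the measures $f_b^2\mu/\|b\|_2^2$ for $b\in\mathcal N$;
- the measure $\mu$ conditioned on $\{|g|>2t_k\}$, where $g$ is the current function, whenever that set has measure at least $1/(\rho s)$.

All these are probability measures with density at most $\rho s$. For the first kind this follows from isotropy and the Cauchy–Schwarz inequality. The cost is at most
$$C\rho s\big[(i+1)\log2n+(L+i)\big(i+\log(2+\|h\|_2^2)\big)\big].\tag{3.15}$$

By (3.5), every increment $e$ satisfies $\int_{B_k}f_e^2\,d\mu\le\ell\|e\|_2^2$. The sets $B_k$ are independent of the sparsification. Conditioning on them and repeating the variance calculation (3.12), we obtain
$$\sum_kE\int_{B_k}f_{\tilde v_k-v_k}^2\,d\mu\le2\ell\lambda^4=2\xi.\tag{3.16}$$

Put $Y_k=\{|g_k|>2t_k\}$. Then $Y_k\setminus B_k\subset W_k$. By the last entry of the list, either $\mu(Y_k)<1/(\rho s)$ or $\mu(Y_k\cap B_k)\le\mu(Y_k)/2$. Hence
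$$\mathcal E(Y)\le6+2\,\mathcal E(Y\cap W).\tag{3.17}$$

*Step 5: conclusion.* Put
$$S_k=X_k\cup Y_k,\qquad F=\min(|f_h|,|f_v|),\qquad V_k=\{F>4t_k\}\subset W_k.$$
A point of $V_k\setminus(S_k\cup Z_k)$ has $|f_{\tilde v_k-v_k}|>t_k$. There is no such point if $\delta=1$. Otherwise the point also lies in $B_k$, since there $|f_h|>4t_k$ and $|g_k|\le2t_k$. Thus (3.16) gives, in both cases,
$$\mathcal E(V)\le3\xi+E\,\mathcal E(S\cap W).$$

By (3.14) and (3.17),
$$6\ell\,E\,\mathcal E(S)\le126\xi+\tfrac12E\,\mathcal E(S\cap W).$$
Apply Lemma 3.2 to the scheme producing $S$, and absorb the last term into the left side of (3.7). This gives
$$\mathcal E(V)\le255\xi+86\|\tilde Ah\|_2^2+\frac Cm\big[\Gamma+\rho s\big((i+1)\log2n+\beta\big)\big].$$
Since $F\le t_0$, we have $\int F^2d\mu\le16t_K^2+64\,\mathcal E(V)$. Also $(16+64\cdot255)\xi<1/50$.

For $\delta=1$, (3.13) gives $\Gamma\le C\rho s4^iL$. For $\delta=\lambda^{-2}$, the total cost $\Gamma$ satisfies the bound (3.15). Intersecting the two events of Lemma 3.2 proves (3.9). ∎

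**Proof of Theorem 3.1.** First apply Lemma 3.2 with $S_k=\Omega$, $\Gamma=0$, $\ell=t_0^{-2}$, and $\beta+2$ in place of $\beta$. Since $\|h\|_2^2\le t_K^2+4\mathcal E(W)$ for $h\in\mathcal H$, we get
$$\|h\|_2^2\le C\Big[\|\tilde Ah\|_2^2+1+\frac{\rho s}m(L\log2n+\beta)\Big]\le C\Big[\|\tilde Ah\|_2^2+\frac sr\Big]\qquad(h\in\mathcal H).\tag{3.18}$$
Scaling an arbitrary nonzero $h$ to have $\|h\|_1=4\sqrt s$ yields (2.2).

Next apply Lemma 3.3 for each $i\ge0$, with $\beta+i+2$ in place of $\beta$. The total failure probability, including that of (3.18), is less than $e^{-\beta}$.

To prove (2.1), it suffices to consider $h$ with $\|h_{T_0}\|_2=1$ and $h\in\mathcal H$, and to show $\|\tilde Ah\|_2\ge c$. We may assume $\|\tilde Ah\|_2\le1$. Then (3.18) gives $\|h\|_2^2\le CL$, so
$$\sum_{i\ge0}2^{-i}\Lambda_i(h)\le CL\sum_{i\ge0}2^{-i}\big[(i+1)^2+\min(4^i,\log L)\big]\le CL\sqrt{\log L}.$$

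For real $p,q\ge0$ we have
$$pq\le\frac{p^2}4+2\sum_{i\ge0}2^{-i}\min(q,2^ip)^2 .$$
Indeed, if $q<p$, use $pq\le p^2/4+q^2$. If $2^ip\le q<2^{i+1}p$, the term with index $i$ suffices.

Take $u=h_{T_0}$, $p=|f_u|$ and $q=|f_h|$, and integrate. Isotropy gives $\int f_uf_h\,d\mu=\int f_u^2\,d\mu=1$. Hence (3.9) implies
$$1\le\frac14+\frac4{50}+C\|\tilde Ah\|_2^2+\frac{C\rho s}m\big(\beta+\log2n+L\sqrt{\log L}\big).$$
For $C_*$ large enough, the last term is at most $1/4$. Therefore $\|\tilde Ah\|_2\ge c$. ∎

**Proof of Theorem 3.2.** Dividing $A$, $y$ and $\varepsilon$ by $\sqrt m$ leaves (1.2) unchanged. Apply Theorem 2.1 on the event of Theorem 3.1. ∎

**Proof of Theorem 3.3.** We adapt the coupon-collector obstruction of [2, 3]. Let $s'$ be the largest power of two not exceeding $s$. Put $N=\lfloor n/s'\rfloor$ and $\kappa=m/(\rho s')$. Order the coordinates so that the first $s'$ lie in $T_0$. Take the row
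$$\sqrt\rho\,\chi\,(\epsilon_1w,\dots,\epsilon_Nw,\epsilon').$$
Here $\chi$ is Bernoulli with mean $1/\rho$, and $w$ is a uniform row of a Hadamard matrix of order $s'$. The $\epsilon_j$ and the remaining coordinates $\epsilon'$ are fair signs. All these variables are independent, so (3.1) holds.

Say that the row has type $w$ if $\chi=1$. The signal $x_w=(w,0,\dots,0)$ is annihilated by all rows not of type $w$, so every type must occur. The number $U$ of missing types satisfies $EU\ge s'e^{-2\kappa}$. The events that two given types are missing are negatively correlated, so $\operatorname{Var}U\le EU$. Thus
$$e^{-\beta}\ge P(U>0)\ge\frac{EU}{1+EU},$$
which gives $2\kappa\ge\beta+\log(s'/2)\ge1$.

Now fix $w$ and let $m'$ count the rows of this type. The $N$ block translates of $x_w$ have at most $2^{m'}$ distinct images under $A$, so at most $2^{m'}$ of them are recovered. By symmetry, given $m'$, the signal $x_w$ is recovered with probability at most $2^{m'}/N$. Since $P(m'>4\kappa)\le1/4$ and the success probability exceeds $1/2$, we need $2^{4\kappa}\ge N/4$. The two estimates give $\beta+\log n\le C\kappa$. ∎

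**Remark.** Theorems 3.1 and 3.2 also hold for complex rows and signals, and so for random Fourier measurements. Replace each measurement by $\sqrt2$ times its real or imaginary part, chosen by a fair coin. This gives real isotropic rows with parameters $(2n,2s,2\rho)$. The norm of the measurements and the $l_1$ norm each grow by at most $\sqrt2$, so (2.1) and (2.2) transfer back, with different absolute constants $C_*$ and $\tau$.

**Remark.** Take Walsh rows, $s=n^\alpha$ with $0<\alpha<1$ fixed, and $m$ of order $s\log n\sqrt{\log\log n}$. By [8], with high probability $A$ has a null vector with $o(s)$ nonzero entries. Theorem 3.2 thus applies in a regime where neither the RIP nor the weak RIP holds at an order proportional to $s$.

## 4 Conclusions

For independent bounded isotropic rows, Theorems 3.1 and 3.2 give an error bound of the form (1.4) for all signals at once. The number of rows drops from order $\rho s^2\log n$ in [1] to order $\rho s(\log 2n+L\sqrt{\log L})$. By Theorem 3.3, this count is optimal for the class whenever $s\ge2$ and $L\sqrt{\log L}\le\log n$, including its dependence on the failure probability.

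For larger $s$ we have not determined whether the factor $\sqrt{\log L}$ is necessary. At the smallest admissible $m$, the bounds on the $l_1$ error and on the $l_2$ error within $T_0$ have no logarithmic loss, while the bound on the full $l_2$ error loses a factor of at most $\sqrt L$.
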